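# Path Formulas for the Worst-Case Identification Error in Fully Excited Dynamical Networks with Known Gain Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of transfer functions (modules) with a known graph, in which every node can be excited but only some nodes are measured. Each module has known lower and upper gain bounds and unknown phase, and the upper bounds guarantee stability. We determine how accurately a module can be identified in the worst network of this class. The answer uses *dominant linkings*: sets of vertex-disjoint paths that can be inverted without violating a small-gain condition. A module is a Lipschitz function of the measured transfer matrix if and only if a suitable dominant linking exists. At a fixed frequency in $(0,\pi)$, the largest error that bounded noise can conceal equals a minimum over these linkings. For independent Gaussian noise and a fixed number of runs exceeding the number of nodes, the minimax mean square error over all adaptive experiments and estimators is asymptotic to $\nu/J$. Here $J\to\infty$ is the energy fed to the module, and $\nu$ is a minimum over mixtures of linkings. Both minima are computable in polynomial time on every graph, and worst-case optimal allocation of sensor precision is a second-order cone program.

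## 1. Introduction

A dynamical network consists of scalar node signals coupled by transfer functions along the edges of a directed graph [Van den Hof et al., 2013]. We take the graph as known. The experimenter can excite every node but records only some of them, and wants to recover one or more modules.

Whether this is possible from exact data is well understood. Hendrickx et al. [2019] characterized identifiability for almost all networks by vertex-disjoint paths. Van Waarde et al. [2018] asked for identifiability for *all* networks and showed that constrained, that is, unique, vertex-disjoint paths suffice. They later gave a necessary and sufficient test by graph simplification [van Waarde et al., 2020]. One purpose of such conditions is to guide the placement of sensors and actuators before data are collected [Cheng et al., 2022].

That purpose also requires knowing the effect of noise, which these conditions do not describe. Mapurunga and Bazanella [2020] compare variances for different placements on branches and cycles, and find that the best choice depends on the gains of the unknown modules. The usual response to such dependence is a min–max design [Rojas et al., 2007]. For a network, the inner maximization is a nonconvex problem with one complex variable per edge.

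We solve this problem exactly for modules with known gain bounds and unknown phases, under the condition that every such network is stable. The graph is arbitrary and may contain cycles.

1. Theorem 11 gives a necessary and sufficient path condition for robust identifiability of a module. It also gives path formulas for the worst-case error and variance at a fixed frequency.
2. Theorem 14 shows that, for independent Gaussian noise, the variance formula is the exact constant in the high-energy minimax risk.
3. Corollary 15 computes these quantities in polynomial time and makes the min–max allocation of sensor precision convex.
4. Theorem 19 places the two known notions at the extremes of the theory. For the modules leaving a node, generic identifiability means robust identifiability for *some* gain bounds. Identifiability for all networks means robust identifiability for *every* choice of bounds. Constrained paths become necessary and sufficient for the latter once additional starting nodes are allowed.

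The closest mathematical precedent is the theorem of Camion and Hoffman [1966]. It states that all complex square matrices with prescribed moduli are nonsingular exactly when they are strictly diagonally dominant after permutation and scaling. Goucha and Gouveia [2021] treat rectangular matrices and emphasize the underlying linear program. From these works we borrow the polygon inequalities and the idea of assigning a different equation to each unknown. We also use row-by-row elimination of uncertain coefficients [Oettli and Prager, 1964], path inversion in signal flow graphs [Mason, 1953], an argument for polyhedra with a least element [Cottle and Veinott, 1972], and the duality behind extremal length [Duffin, 1962]. To our knowledge, the resulting error formulas and the minimax theorem are new.

Section 2 fixes notation and Section 3 formulates the problem. The results are proved in Section 4, and Section 5 concludes.

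## 2. Preliminaries

Moduli $|A|$ and inequalities between matrices are taken entrywise. We write $A^*$ for the conjugate transpose, $A_{\mathcal M,\mathcal N}$ for a submatrix, $\rho(A)$ for the spectral radius and $\delta_k$ for the $k$-th unit vector. The norm $\|\cdot\|$ is Euclidean. For a transfer matrix, $\|\cdot\|_\infty$ is the largest modulus of an entry on the unit circle.

We use three standard facts about a square matrix $M\ge0$.

- If $Mp<p$ for some $p>0$, then $\rho(M)<1$.
- If $\rho(M)<1$, then every cyclic product $M_{m_1m_2}\cdots M_{m_tm_1}$ is less than $1$.
- If $\rho(M)<1$ and $|A|\le M$, then $I-A$ is invertible and $|(I-A)^{-1}|\le(I-M)^{-1}$.

**Lemma 1.** *Let finitely many intervals $[\alpha_t,\beta_t]\subset[0,\infty)$ satisfy $\alpha_t\le\sum_{t'\ne t}\beta_{t'}$ for every $t$. Then there are complex numbers $z_t$ with $|z_t|\in[\alpha_t,\beta_t]$ and $\sum_tz_t=0$.*

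**Proof.** Start with the lengths $\beta_t$. If one exceeds the sum of the others, reduce it to that sum. It stays in its interval. Now no length exceeds the sum of the others, so the lengths are the sides of a closed, possibly degenerate, plane polygon. ∎

### 2.1 Graph theory

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a directed graph on $\mathcal V=\{1,\dots,n\}$ without self-loops, and $\mathcal N_m$ is the set of out-neighbours of $m$. A *path* is a sequence of distinct nodes, each joined to the next by an edge. A single node counts as a path that starts and ends there. Paths are *vertex-disjoint* if no node lies on two of them. Following van Waarde et al. [2018], a set of vertex-disjoint paths is *constrained* if no other such set has the same set of starting nodes and the same set of end nodes.

## 3. Problem statement and motivation

Consider the network

$$
w=G(q)w+r+v,\qquad y=Cw+e. \tag{1}
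$$

Here $q$ is the shift operator, $r$ is the known excitation, $v$ is a disturbance and $e$ is sensor noise. The matrix $C$ selects the measured nodes $\mathcal C\subseteq\mathcal V$. We write $T=(I-G)^{-1}$, and likewise $\bar T$ for a second matrix $\bar G$.

In van Waarde et al. [2018], a real rational matrix $G$ is *admissible* if it has the following properties.

- **P1.** Its entries are proper.
- **P2.** $G_{km}\neq0$ exactly when $(m,k)\in\mathcal E$.
- **P3.** All principal minors of $I-G(\infty)$ are nonzero.

We add prior knowledge of magnitudes. *Gain bounds* are numbers $0<\ell_{km}<u_{km}$, for $(m,k)\in\mathcal E$, such that

$$
\rho(\Gamma)<1,\qquad \Gamma:=(u_{km}),
$$

where $u_{km}=0$ for non-edges. The class $\mathcal A$ consists of all stable, proper, real rational $G$ that satisfy P2 and have $\ell_{km}\le|G_{km}(z)|\le u_{km}$ on every edge for $|z|=1$.

**Remark 2.** The condition $\rho(\Gamma)<1$ says precisely that every network within the bounds is stable. If it holds, the maximum principle gives $|G(z)|\le\Gamma$ for $|z|\ge1$, so $T$ is stable and P3 holds. If it fails, $G=z^{-1}\Gamma$ gives $T$ a pole at $\rho(\Gamma)$. On acyclic graphs the condition is automatic.

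**Example 3.** The first example of van Waarde et al. [2018] has the edges

$$
(1,2),\ (1,3),\ (2,4),\ (3,5),\ (2,5),\ (3,4)
$$

and $\mathcal C=\{4,5\}$. The modules leaving node 1 are not identifiable for all admissible $G$, because $G_{42}G_{53}-G_{43}G_{52}$ can vanish. It cannot vanish if the two crossing modules are known to be weaker than the other two. A purely topological test cannot use this information.

Conversely, let $t\ge2$ out-neighbours of a node feed $t$ measured sinks through a triangular matrix. This passes the topological tests. Yet if the matrix has $1$ on the diagonal and $-1$ below it, its inverse has an entry $2^{t-2}$. ∎

From now on, fix an edge $(i,j)$ and put $\mathcal U:=\mathcal N_i$. Let $\mathcal X$ be the space of complex $n$-vectors that vanish outside $\mathcal U$.

**Definition 4.** The module $(i,j)$ is *robustly identifiable* if there is a constant $K$ such that

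$$
\|G_{ji}-\bar G_{ji}\|_\infty\le K\|CT-C\bar T\|_\infty\qquad\text{for all }G,\bar G\in\mathcal A.
$$

We call $(i,\mathcal N_i)$ robustly identifiable if this holds for every $j\in\mathcal N_i$.

To measure accuracy, fix a non-real point $z_0$ on the unit circle. The possible values $H=G(z_0)$ form the compact set

$$
\mathcal H:=\{H\in\mathbb C^{n\times n}:\ \ell_{km}\le|H_{km}|\le u_{km}\text{ on edges},\ H_{km}=0\text{ otherwise}\}.
$$

Every $H\in\mathcal H$ occurs, even for a $G$ whose entries have constant modulus on the unit circle. Indeed, as $a$ runs through $[-1,1]$, the value at $z_0$ of the all-pass function $(1-az)/(z-a)$ moves along the unit circle from $1$ to $-1$. Real multiples of these functions therefore take every complex value at $z_0$.

At this frequency, $T$ stands for $(I-H)^{-1}$. We have $|T|\le(I-\Gamma)^{-1}$, and for $H,\bar H\in\mathcal H$,

$$
CT(H-\bar H)=(CT-C\bar T)(I-\bar H). \tag{2}
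$$

A steady-state experiment with complex amplitude $r$ returns

$$
y=CTr+Fd,\qquad F:=\begin{pmatrix}CT&I\end{pmatrix},\qquad d:=(v,e). \tag{3}
$$

The noise levels are $s=(\sigma,\eta)\ge0$, with $\sigma\in\mathbb R^{\mathcal V}$ for $v$ and $\eta\in\mathbb R^{\mathcal C}$ for $e$. Put $S:=\operatorname{diag}(s)$ and $\Sigma:=FS^2F^*$.

Suppose that a candidate $\bar H$ has the error $x=(H-\bar H)\delta_i\in\mathcal X$ in its $i$-th column. The input $r=(I-\bar H)\delta_i$ is designed to produce a unit signal at node $i$ and no signal elsewhere. In the true network it gives

$$
Tr=\delta_i+Tx,\qquad y-C\delta_i=CTx+Fd. \tag{4}
$$

**Definition 5.** The *worst-case error* of the module $(i,j)$ is

$$
\kappa(s):=\sup\{|x_j|:\ H\in\mathcal H,\ x\in\mathcal X,\ |d|\le s,\ CTx+Fd=0\}.
$$

For $\eta>0$, its *worst-case variance* is

$$
\nu(s):=\sup\{|x_j|^2:\ H\in\mathcal H,\ x\in\mathcal X,\ (CTx)^*\Sigma^{-1}CTx\le1\}.
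$$

Thus $\kappa$ is the largest error that bounded noise can conceal in (4). If $H$ is fixed and $T_{\mathcal C,\mathcal U}$ has full column rank, the second supremum is the $(j,j)$ entry of $(T_{\mathcal C,\mathcal U}^*\Sigma^{-1}T_{\mathcal C,\mathcal U})^{-1}$. This is the Cramér–Rao bound for $x_j$ in the regression (4).

These definitions refer to one particular input. The next one allows any input and any estimator, with all modules unknown.

**Definition 6.** Let $\eta>0$ and fix a number of runs $N\ge n+1$. In run $t$, a *strategy* chooses $r_t\in\mathbb C^n$ as a measurable function of the earlier outputs and observes $y_t=CTr_t+Fd_t$. All noise entries are independent, zero-mean, circular complex Gaussian variables, with standard deviations given by $s$. The strategy finally returns an estimate $\tilde H_{ji}$. It has *budget* $J$ if

$$
\mathbb E_H\sum_{t=1}^N|(Tr_t)_i|^2\le J\qquad\text{for all }H\in\mathcal H.
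$$

The *minimax risk* $R(J)$ is the infimum of $\sup_{H\in\mathcal H}\mathbb E_H|\tilde H_{ji}-H_{ji}|^2$ over all strategies with budget $J$.

The budget is the excitation energy that enters the module. Our goal is to determine robust identifiability, $\kappa$, $\nu$ and the asymptotics of $R$ from the graph and the bounds.

## 4. Main results

Section 4.1 eliminates the unknown network from the definition of $\kappa$. Section 4.2 derives the path formulas, and Section 4.3 determines the minimax risk. Sections 4.4 and 4.5 treat sensor allocation and the case without gain bounds.

### 4.1 Linear conditions for the worst-case error

Put $h^\top:=\delta_j^\top(I+\Gamma)$. Let $\mathcal K(s)$ be the polyhedron of vectors $p\ge0$ that satisfy

$$
p_c\le\eta_c\qquad(c\in\mathcal C), \tag{5a}
$$

$$
p_k\le\sigma_k+\sum_mu_{km}p_m\qquad(k\notin\mathcal U), \tag{5b}
$$

$$
\ell_{km}p_m\le\sigma_k+p_k+\sum_{m'\ne m}u_{km'}p_{m'}\qquad(k\notin\mathcal U,\ (m,k)\in\mathcal E). \tag{5c}
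$$

Call $H\in\mathcal H$ *interior* if $\ell_{ki}<|H_{ki}|<u_{ki}$ for all $k\in\mathcal U$.

**Lemma 7.** *For every $s\ge0$,*

$$
\kappa(s)=\sigma_j+\sup\{h^\top p:\ p\in\mathcal K(s)\}.
$$

*The supremum defining $\kappa(s)$ is unchanged if $H$ is required to be interior and both $x$ and $T(x+v)$ are required to be real.*

**Proof.** Let $(H,x,d)$ be feasible in the definition of $\kappa(s)$, and put $w=T(x+v)$. Then $Cw=-e$, and $w_k=\sum_mH_{km}w_m+v_k$ for $k\notin\mathcal U$. The triangle inequality gives $|w|\in\mathcal K(s)$. Since $x_j=w_j-(Hw)_j-v_j$, we also have $|x_j|\le\sigma_j+h^\top|w|$.

Conversely, let $p\in\mathcal K(s)$. For each $k\notin\mathcal U$, apply Lemma 1 to the intervals

$$
[p_k,p_k],\qquad[0,\sigma_k],\qquad[\ell_{km}p_m,u_{km}p_m]\quad((m,k)\in\mathcal E).
$$

Its hypotheses are (5b) and (5c). Rotate the resulting numbers so that the first equals $-p_k$. The others define $v_k$ and the products $H_{km}p_m$. When $p_m=0$, take $H_{km}=u_{km}$. Then

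$$
p_k=\sum_mH_{km}p_m+v_k,
$$

and all bounds are respected.

For $k\in\mathcal U$, put $v_k=-\sigma_k$ and $H_{km}=-(1-\epsilon)u_{km}$, with $\epsilon>0$ small. Then $H$ is interior. The vector $x=(I-H)p-v$ is real and belongs to $\mathcal X$, and $T(x+v)=p$. With $e=-Cp$ the triple is feasible. Finally, $x_j\to\sigma_j+h^\top p$ as $\epsilon\to0$. ∎

Write (5a)–(5c) as $Ap\le Bs$, where $B\ge0$. Since $p=0$ is feasible, linear programming duality gives

$$
\kappa(s)=\min_{g\in\mathcal Q}s^\top g,\qquad
\mathcal Q:=\{(\delta_j,0)+B^\top f:\ f\ge0,\ A^\top f\ge h\}. \tag{6}
$$

Here and below, a minimum over the empty set is $\infty$. The set $\mathcal Q$ does not depend on $s$. Hence either $\kappa(s)=\infty$ for all $s\ge0$, including $s=0$, or $\kappa$ is the minimum of finitely many linear functions and is continuous on $s\ge0$.

### 4.2 Graph-theoretic conditions and error formulas

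A signal can be reconstructed from its own node equation, or by solving the equation of an out-neighbour for it. Repeating the second step works backwards along a path from a sensor. This suggests the following objects.

**Definition 8.** A *linking* is a set $\mathcal P$ of vertex-disjoint paths that end in $\mathcal C$ and contain nodes of $\mathcal U$ only as starting nodes. A node not on $\mathcal P$ is *free* if it belongs to $\mathcal U$, and *idle* otherwise. A linking is *complete* if it has no free nodes.

Paths are allowed to start outside $\mathcal U$. They then serve to reconstruct interfering signals.

Let $w=Hw+\xi$. For every edge $(m,k)$ of $\mathcal P$, solve the equation of node $k$ for $w_m$. For every idle node, keep its own equation. The result is

$$
w=H^{\mathcal P}w+\psi, \tag{7}
$$

with $H^{\mathcal P}$ and $\psi$ as in the table. The last column defines a nonnegative matrix $\Gamma^{\mathcal P}$, which satisfies $|H^{\mathcal P}|\le\Gamma^{\mathcal P}$ for all $H\in\mathcal H$.

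| Node $m$ | $(H^{\mathcal P}w)_m$ | $\psi_m$ | $(\Gamma^{\mathcal P}p)_m$ |
|---|---|---|---|
| has successor $k$ on $\mathcal P$ | $\big(w_k-\sum_{m'\ne m}H_{km'}w_{m'}\big)/H_{km}$ | $-\xi_k/H_{km}$ | $\big(p_k+\sum_{m'\ne m}u_{km'}p_{m'}\big)/\ell_{km}$ |
| idle | $(Hw)_m$ | $\xi_m$ | $(\Gamma p)_m$ |
| end node or free | $0$ | $w_m$ | $0$ |

The *inverted graph* has an edge from $m'$ to $m$ whenever $\Gamma^{\mathcal P}_{mm'}>0$. Its edges do not depend on the gain bounds.

**Definition 9.** A linking $\mathcal P$ is *dominant* if $\rho(\Gamma^{\mathcal P})<1$. In that case put

$$
\lambda^\top:=h^\top(I-\Gamma^{\mathcal P})^{-1}.
$$

The linking *resolves* $j$ if $\lambda_m=0$ for every free node $m$. Its *sensitivity vector* $g^{\mathcal P}=(a,b)\in\mathbb R^{\mathcal V}\times\mathbb R^{\mathcal C}$ has the entries

- $a_j=1$;
- $a_k=\lambda_m/\ell_{km}$ for each edge $(m,k)$ of $\mathcal P$;
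- $a_k=\lambda_k$ for each idle node $k$;
- $b_c=\lambda_c$ for each end node $c$.

All other entries are zero. We write $\mathcal D$ for the set of dominant linkings that resolve $j$.

Resolving $j$ is a reachability condition. It says that the inverted graph has no path from a free node to $j$, or to an in-neighbour of $j$ in $\mathcal G$. A complete dominant linking resolves every $j\in\mathcal U$.

**Lemma 10.** *For each $\mathcal P\in\mathcal D$ and $H\in\mathcal H$ there is a row vector $L=L^{\mathcal P}(H)$ such that*

$$
LCTx=x_j\quad(x\in\mathcal X),\qquad |LF|\le(g^{\mathcal P})^\top.
$$

*Moreover, $\|L^{\mathcal P}(H)-L^{\mathcal P}(\bar H)\|\le K\|CT-C\bar T\|$, with $K$ independent of $H,\bar H\in\mathcal H$.*

**Proof.** Let $\mathcal Z$ be the set of end nodes, and let $\mathcal W\supseteq\mathcal U$ consist of the starting nodes and the free nodes. Put

$$
\mu^\top=\delta_j^\top(I-H)(I-H^{\mathcal P})^{-1}.
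$$

Then $|\mu|\le\lambda$, so $\mu$ vanishes on free nodes. Define $L_c=\mu_c$ for $c\in\mathcal Z$, and $L_c=0$ for other $c\in\mathcal C$.

For arbitrary $\xi$ and $w=T\xi$, equation (7) gives $\xi_j=\mu^\top\psi$. Rearranging,

$$
LCT\xi=\xi_j+\sum_{(m,k)\in\mathcal P}\frac{\mu_m}{H_{km}}\xi_k-\sum_{k\text{ idle}}\mu_k\xi_k. \tag{8}
$$

The indices $k$ in the two sums are distinct and lie outside $\mathcal W$. This proves the first two assertions.

For the last assertion, we show that $Y:=T_{\mathcal Z,\mathcal W}$ has full row rank. Take any $\psi$ supported on $\mathcal Z$ and put $w=(I-H^{\mathcal P})^{-1}\psi$. By the table, $w_{\mathcal Z}=\psi_{\mathcal Z}$ and $(I-H)w$ vanishes outside $\mathcal W$. Hence $Y$ is surjective.

By (8), $L_{\mathcal Z}Y=(\delta_j^\top)_{\mathcal W}$. Therefore

$$
L_{\mathcal Z}=(\delta_j^\top)_{\mathcal W}\,Y^*(YY^*)^{-1}.
$$

This function of $Y$ is smooth on the matrices of full row rank. It is thus Lipschitz on the compact set of those $Y$ that arise from $\mathcal H$. ∎

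Each linking in $\mathcal D$ therefore bounds the error for all networks at once. The main theorem says that these bounds are exact.

**Theorem 11.** *Consider a directed graph with gain bounds, a set $\mathcal C$ of measured nodes and an edge $(i,j)$.*

*(a) For every $s\ge0$,*

$$
\kappa(s)=\min_{\mathcal P\in\mathcal D}s^\top g^{\mathcal P}.
$$

*(b) For $\sigma\ge0$ and $\eta>0$,*

$$
\nu(s)=\min\big\{\|Sg\|^2:\ g\in\operatorname{conv}\{g^{\mathcal P}:\mathcal P\in\mathcal D\}\big\}.
$$

*(c) The module $(i,j)$ is robustly identifiable if and only if $\mathcal D\ne\emptyset$. If $\mathcal D=\emptyset$, there are $G,G^{(1)},G^{(2)},\ldots\in\mathcal A$ such that $\|CT-CT^{(t)}\|_\infty\to0$, while $\|G_{ji}-G^{(t)}_{ji}\|_\infty$ is a positive constant.*

*(d) The pair $(i,\mathcal N_i)$ is robustly identifiable if and only if there is a complete dominant linking.*

**Proof.** *(a)* If $\mathcal P\in\mathcal D$ and $CTx+Fd=0$, Lemma 10 gives $x_j=-LFd$. Hence $\kappa(s)\le s^\top g^{\mathcal P}$.

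For the converse, first assume $s>0$. Fix $M>0$ and add to (5a)–(5c) the *caps* $p_m\le M$ for $m\in\mathcal U$. The resulting polyhedron contains $0$. It is bounded, because its points satisfy $p\le\Gamma p+\sigma+M\mathbf 1$ and $\rho(\Gamma)<1$. Let $p$ maximize $\sum_mp_m$ on it.

For each node $m$, some inequality with $p_m$ on its left side is tight. Otherwise $p_m$ could be increased, since all right sides are nondecreasing in $p$. Let each node *select* one such inequality. If $m$ selects (5c) for the edge $(m,k)$, call $k$ the successor of $m$. We show that the selections form a linking.

Fix $k\notin\mathcal U$ and consider the inequalities (5b) and (5c) with this index $k$. Their left sides are $p_k$ and the numbers $\ell_{km}p_m$. If one of them is tight, its left side is strictly larger than each of the other left sides, because $\sigma_k>0$ and $u_{km}\ge\ell_{km}$. So at most one is tight. Consequently, distinct nodes have distinct successors, and a successor does not select (5b). A successor lies outside $\mathcal U$, so it does not select a cap either.

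Successors cannot form a cycle. Along such a cycle we would have $\ell_{km}p_m>p_k$ on every edge. All these $p_m$ would be positive, and the product of the $\ell_{km}$ would exceed $1$. This contradicts $\rho(\Gamma)<1$.

The nodes that select (5a) or (5c) therefore form vertex-disjoint paths. These paths end at the nodes that select (5a), and none of their edges enters $\mathcal U$. They form a linking $\mathcal P$, whose idle nodes select (5b) and whose free nodes select caps.

The selected equalities read $p=\Gamma^{\mathcal P}p+\beta$, where

$$
\beta_m=\begin{cases}
\sigma_k/\ell_{km}&\text{if }m\text{ has successor }k,\\
\sigma_m&\text{if }m\text{ is idle},\\
\eta_m&\text{if }m\text{ is an end node},\\
M&\text{if }m\text{ is free}.
\end{cases}
$$

Since $\beta>0$, we have $p>0$ and $\Gamma^{\mathcal P}p<p$. Thus $\mathcal P$ is dominant. By Lemma 7,

$$
\kappa(s)\ge\sigma_j+h^\top p=\sigma_j+\lambda^\top\beta
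=s^\top g^{\mathcal P}+M\sum_{m\text{ free}}\lambda_m. \tag{9}
$$

There are finitely many linkings, so one of them occurs for arbitrarily large $M$. If it resolves $j$, then (9) is the required lower bound. If it does not, then (9) gives $\kappa(s)=\infty$. This proves (a) for $s>0$. The observation after (6) extends it to $s\ge0$.

*(b)* If $\mathcal D=\emptyset$, then $\kappa(0)=\infty$ and hence $\nu(s)=\infty$. Otherwise let $g^\star=\sum_{\mathcal P}\pi_{\mathcal P}g^{\mathcal P}$ be a minimizing convex combination, and put

$$
L^\star(H):=\sum_{\mathcal P}\pi_{\mathcal P}L^{\mathcal P}(H).
$$

By Lemma 10,

$$
L^\star CTx=x_j\quad(x\in\mathcal X),\qquad
L^\star\Sigma(L^\star)^*=\|L^\star FS\|^2\le\|Sg^\star\|^2. \tag{10}
$$

The Cauchy–Schwarz inequality now gives $\nu(s)\le\|Sg^\star\|^2$. Also $Sg^\star\ne0$, since $L^\star\ne0$ and $\Sigma$ is positive definite.

Put $\tau=Sg^\star/\|Sg^\star\|\ge0$. Optimality of $g^\star$ implies $\tau^\top Sg^{\mathcal P}\ge\|Sg^\star\|$ for every $\mathcal P\in\mathcal D$. By (a), $\kappa(S\tau)\ge\|Sg^\star\|$.

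Let $(H,x,d)$ be feasible for $\kappa(S\tau)$. Then $d=S\zeta$ for some $\zeta$ with $\|\zeta\|\le1$, and $CTx=-FS\zeta$. The matrix $(FS)^*\Sigma^{-1}FS$ is an orthogonal projection, so $(CTx)^*\Sigma^{-1}CTx\le1$. Therefore

$$
\nu(s)\ge\kappa(S\tau)^2\ge\|Sg^\star\|^2.
$$

By Lemma 7, this argument also shows that interior matrices $H$ suffice in the definition of $\nu$.

*(c)* Let $\mathcal P\in\mathcal D$ and $g^{\mathcal P}=(a,b)$. At each point of the unit circle, multiply (2) by $L^{\mathcal P}(H)$ on the left and by $\delta_i$ on the right. This proves robust identifiability with

$$
K=\Big(\sum_cb_c\Big)\Big(1+\sum_ku_{ki}\Big).
$$

If $\mathcal D=\emptyset$, then $\kappa(0)=\infty$. Lemma 7 provides an interior $H$ and a real $x\in\mathcal X$ with $CTx=0$ and $x_j\ne0$. Take $z_0=\sqrt{-1}$, and choose $G\in\mathcal A$ with entries of constant modulus and $G(z_0)=H$. Define

$$
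G^{(t)}=G-\epsilon\,\phi^t\,x\delta_i^\top,\qquad\phi(z)=\tfrac12(1-z^{-2}).
$$

On the unit circle $|\phi|\le1$, with equality only at $\pm z_0$. Since $H$ is interior, a fixed small $\epsilon>0$ puts every $G^{(t)}$ in $\mathcal A$. Moreover, $\|G_{ji}-G_{ji}^{(t)}\|_\infty=\epsilon|x_j|$. By (2),

$$
CT-CT^{(t)}=\epsilon\,\phi^t\,(CTx)\,\delta_i^\top T^{(t)}.
$$

The matrices $T^{(t)}$ are uniformly bounded on the circle. The continuous function $CT(z)x$ vanishes at $z_0$, and also at $-z_0$ because it has real coefficients. Hence the right side tends to zero uniformly.

*(d)* Sufficiency follows from (c). For necessity, fix $s>0$. By (a), (c) and Lemma 7, applied to each $j\in\mathcal U$, every coordinate $p_j$ with $j\in\mathcal U$ is bounded on $\mathcal K(s)$. For large $M$ no cap is tight, so the dominant linking constructed in (a) is complete. ∎

The sufficiency proof in (c) uses only the columns of $CT$ indexed by $\{i\}\cup\mathcal N_i$. Parts (c) and (d) thus remain valid whenever the excited nodes include this set.

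**Example 12.** In the first graph of Example 3, let $\ell_{42}=\ell_{53}=\ell$ and $u_{43}=u_{52}=\gamma<\ell$. Take $\sigma=0$ and $\eta=(1,1)$. For the module $(1,2)$, the only member of $\mathcal D$ is $\{2\to4,\ 3\to5\}$. Its inverted graph has one cycle, of weight $\gamma^2/\ell^2$, and $b=(\ell,\gamma)/(\ell^2-\gamma^2)$. Hence

$$
\kappa=\frac1{\ell-\gamma},\qquad\nu=\frac{\ell^2+\gamma^2}{(\ell^2-\gamma^2)^2}.
$$

If further two-node layers with the same bounds are appended, the two straight paths remain dominant. Two sensors in the last layer then make every module robustly identifiable. Without gain bounds, identifiability for all admissible $G$ needs a sensor in every two-node layer. ∎

**Example 13.** Take the edges $(1,2),(2,3),(2,4),(3,4),(4,3)$ and $\mathcal C=\{3,4\}$. Let $\ell_{32}=\ell_{42}=1$ and $u_{34}=u_{43}=\gamma<1$, with the same noise levels as before.

For the module $(1,2)$, the linking consisting of $2\to3$ and the single node $4$ has $b=(1,\gamma)$. Its mirror image has $b=(\gamma,1)$. Since $p=(0,1+\gamma,1,1)$ lies in $\mathcal K(s)$, we get $\kappa=1+\gamma$. By Theorem 11(a), every linking in $\mathcal D$ has $b_3+b_4\ge1+\gamma$. The equal mixture of the two linkings is therefore optimal in (b), and

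$$
\nu=\tfrac12(1+\gamma)^2.
$$

Either linking alone gives the larger value $1+\gamma^2$. ∎

### 4.3 The minimax risk

The input in (4) is useful only if the candidate is already accurate, and $L^\star(H)$ depends on the unknown network. We show that both can be learned with a negligible part of the budget, and that no other experiment does better.

**Theorem 14.** *Consider the setting of Definition 6. If $\mathcal D\ne\emptyset$, then*

$$
\lim_{J\to\infty}J\,R(J)=\nu(s)
=\min\big\{\|Sg\|^2:\ g\in\operatorname{conv}\{g^{\mathcal P}:\mathcal P\in\mathcal D\}\big\}.
$$

*If $\mathcal D=\emptyset$, then $\inf_JR(J)>0$.*

**Proof.** If $\mathcal D=\emptyset$, take $H$ and $x$ as in the proof of Theorem 11(c). For small $\epsilon>0$, the matrix $H-\epsilon x\delta_i^\top$ lies in $\mathcal H$ and has the same $CT$ as $H$, by (2). The two networks produce identically distributed data under every strategy. Hence $R(J)\ge\epsilon^2|x_j|^2/4$.

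Now let $\mathcal D\neq\emptyset$, write $\nu=\nu(s)$, and fix $\epsilon\in(0,1)$.

*Upper bound.* All $O(\cdot)$ estimates in this part are uniform over $\mathcal H$. In runs $t=1,\dots,n$, apply $r_t=J^{3/8}\delta_t$. This costs energy $O(J^{3/4})$ and yields the estimate $X=J^{-3/8}(y_1\ \cdots\ y_n)$ of $CT$.

Choose measurably an $\hat H$ in the compact set $\mathcal H$ that minimizes $\|C\hat T-X\|$. Then $\Delta:=CT-C\hat T$ satisfies $\|\Delta\|\le2\|CT-X\|$, so

$$
\mathbb E\|\Delta\|^4=O(J^{-3/2}).
$$

Put $x=(H-\hat H)\delta_i$. This vector need not be small, since other modules leaving $i$ may be unidentifiable. However, (2) gives $CTx=O(\|\Delta\|)$. As in the proof of Lemma 7, $|Tx|\in\mathcal K(0,|CTx|)$. Hence

$$
u_{ji}|(Tx)_i|\le h^\top|Tx|\le\kappa(0,|CTx|)=O(\|\Delta\|).
$$

In run $n+1$, apply $r=\alpha(I-\hat H)\delta_i$ with $\alpha^2=(1-\epsilon)J$. Use zero input in any later runs. By (4), run $n+1$ has expected energy

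$$
\alpha^2\,\mathbb E|1+(Tx)_i|^2=(1-\epsilon)J(1+o(1)).
$$

The strategy therefore respects the budget for large $J$.

Let $y$ and $d$ be the output and noise of this run. Write $L=L^\star(H)$ and $\hat L=L^\star(\hat H)$, and return

$$
\tilde H_{ji}=\hat H_{ji}+\hat L\,(y/\alpha-C\delta_i).
$$

By (4) and (10),

$$
\tilde H_{ji}-H_{ji}=\frac{LFd}{\alpha}+(\hat L-L)\Big(CTx+\frac{Fd}{\alpha}\Big).
$$

The first term has mean square at most $\nu/\alpha^2$, by (10). Lemma 10 gives $\hat L-L=O(\|\Delta\|)$, and $d$ is independent of $\Delta$. So the second term has mean square $O(J^{-3/2})$. It follows that $\limsup JR(J)\le\nu/(1-\epsilon)$.

*Lower bound.* We use the van Trees inequality [Gill and Levit, 1995]. Consider a smooth family of densities with one real parameter, a score of mean zero and Fisher information at most $I_0$. Let $\varpi$ be a smooth prior density that vanishes at the ends of the parameter interval. Then every estimator has Bayes mean square error at least

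$$
\Big(I_0+\int(\varpi')^2/\varpi\Big)^{-1}.
$$

By the proof of Theorem 11(b), there are an interior $H$ and an $x\in\mathcal X$ with

$$
|x_j|^2\ge(1-\epsilon)\nu,\qquad(CTx)^*\Sigma^{-1}CTx\le1.
$$

Consider $H_\theta=H+\theta x\delta_i^\top$ for $\theta$ in a small square around $0\in\mathbb C$. Choose the square so that, throughout it,

$$
H_\theta\in\mathcal H,\qquad(CT_\theta x)^*\Sigma_\theta^{-1}CT_\theta x\le1+\epsilon.
$$

Fix a strategy with budget $J$. Given the earlier outputs, $y_t$ is circular Gaussian with mean $m=CT_\theta r_t$ and covariance $\Sigma_\theta$. Its Fisher information for a real parameter is

$$
2\dot m^*\Sigma_\theta^{-1}\dot m+\operatorname{tr}\big((\Sigma_\theta^{-1}\dot\Sigma_\theta)^2\big).
$$

The complex derivative of the mean is $\partial_\theta m=CT_\theta x\,(T_\theta r_t)_i$. The trace term is bounded independently of $r_t$.

The conditional scores are martingale differences, so their expected informations add. Since $N$ is fixed, the total information for either $\operatorname{Re}\theta$ or $\operatorname{Im}\theta$ is at most $2(1+\epsilon)J+O(1)$.

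Put a fixed product prior on the square, whose factors are as above and have $\int(\varpi')^2/\varpi<\infty$. Apply the van Trees inequality to each coordinate, conditionally on the other, and add the two bounds. Since $(H_\theta)_{ji}=H_{ji}+\theta x_j$, we obtain

$$
R(J)\ge\frac{2|x_j|^2}{2(1+\epsilon)J+O(1)}.
$$

Thus $\liminf JR(J)\ge\nu(1-\epsilon)/(1+\epsilon)$. Letting $\epsilon\to0$ in both bounds completes the proof. ∎

### 4.4 Computation and allocation of sensors

There may be exponentially many linkings, but they need not be enumerated. For design purposes, regard $\mathcal C$ as a set of candidate locations. Let $\alpha_c=\eta_c^{-2}$ be the precision installed at $c$, where $\alpha_c=0$ means that $c$ is not measured.

**Corollary 15.** *For rational gain bounds and noise levels, robust identifiability can be decided, and $\kappa(s)$ and $\nu(s)$ can be computed exactly, in polynomial time.*

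*Moreover, fix $\sigma$ and prescribe upper bounds on the worst-case variances of any set of modules. Minimizing a linear cost of $\alpha\ge0$ subject to these bounds is a second-order cone program with $O(n+|\mathcal E|)$ variables and constraints per module.*

**Proof.** By (6) and Theorem 11, robust identifiability is equivalent to $\mathcal Q\ne\emptyset$, and $\kappa$ is the value of a linear program.

The polyhedra $\mathcal Q$ and $\operatorname{conv}\{g^{\mathcal P}:\mathcal P\in\mathcal D\}$ lie in the nonnegative orthant. They give the same minimum of $s^\top g$ for every $s\ge0$. By separation, they coincide after the orthant is added to each. Since $\|Sg\|$ is nondecreasing on the orthant,

$$
\nu(s)=\min_{(a,b)\in\mathcal Q}\ \sum_k\sigma_k^2a_k^2+\sum_c\frac{b_c^2}{\alpha_c}.
$$

This is a convex quadratic program. Such programs with rational data can be solved exactly in polynomial time [Kozlov et al., 1979].

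The requirement $\nu\le\bar\nu$ is now equivalent to the existence of $(a,b)\in\mathcal Q$ and $t\ge0$ with

$$
b_c^2\le\alpha_ct_c\quad(c\in\mathcal C),\qquad
\sum_k\sigma_k^2a_k^2+\sum_ct_c\le\bar\nu.
$$

These are second-order cone constraints, jointly in all variables including $\alpha$. They also cover $\alpha_c=0$. In that case they force $b_c=0$, and since $b_c$ is the multiplier of (5a), this amounts to deleting the sensor. Use one copy of these constraints for each module, with a common $\alpha$. ∎

Cone formulations of this kind are known for a given regression model [Sagnol, 2011]. Here a single program covers every network in $\mathcal H$.

**Remark 16.** The formulas also apply to fully measured, partially excited networks. Let the nodes in $\mathcal B$ carry uncorrelated external signals of powers $\alpha_k>0$, not counting the disturbance at $j$. These signals give the in-neighbours $\mathcal M$ of $j$ the spectrum

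$$
\Psi=T_{\mathcal M,\mathcal B}\operatorname{diag}(\alpha)T_{\mathcal M,\mathcal B}^*.
$$

The classical high-order variance expression for the direct estimate of $G_{ji}$ is proportional to $(\Psi^{-1})_{ii}$ [Ljung, 1999]. We read this entry as $\sup\{|x_i|^2:x^*\Psi x\le1\}$.

Now $x^*\Psi x=\sum_{k\in\mathcal B}\alpha_k|(T^*x)_k|^2$ for $x$ supported on $\mathcal M$, and $T^*=(I-H^*)^{-1}$. Hence $\sup_H(\Psi^{-1})_{ii}$ equals $\nu$ for the edge $(j,i)$ of the reversed graph, with $\mathcal C=\mathcal B$, $\sigma=0$ and $\eta_k=\alpha_k^{-1/2}$. Corollary 15 then allocates excitation power.

**Remark 17.** Complex phases are essential for tractability, as they are in the Camion–Hoffman theorem. Given positive integers $n_1,\dots,n_t$, put $\epsilon=1/(4\sum_kn_k)$. Let $\mathcal U=\{j\}$, and join $j$ to a single sensor $c$ by $t$ parallel two-edge paths. Give the $k$-th path the gain intervals $[n_k,(1+\epsilon)n_k]$ and $[1,1+\epsilon]$.

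For real $H$, the entry $T_{cj}$ is within $3/4$ of a sum $\sum_k\pm n_k$, and each such sum is attained. So $T_{cj}$ vanishes for some real $H$ exactly when the integers can be split into two parts of equal sum. At frequency zero, detecting a loss of rank is therefore NP-hard.

### 4.5 Conditions without gain bounds

Van Waarde et al. [2018] call $(i,\mathcal N_i)$ *identifiable* if $CT=C\bar T$ implies $G\delta_i=\bar G\delta_i$ for all admissible $G,\bar G$. By their Lemma 5, this holds if and only if $T_{\mathcal C,\mathcal N_i}$ has full column rank over the rational functions for every admissible $G$. To connect this notion to Theorem 11, we first describe constrained linkings.

**Lemma 18.** *A complete linking $\mathcal P$ is constrained if and only if no cycle of its inverted graph contains a node of $\mathcal P$.*

**Proof.** Let $\mathcal W$ and $\mathcal Z$ be the sets of starting and end nodes. Call a bijection $\chi:\mathcal V\setminus\mathcal Z\to\mathcal V\setminus\mathcal W$ a *pairing* if $\chi(m)\in\{m\}\cup\mathcal N_m$ for all $m$.

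Iterating a pairing from the nodes of $\mathcal W$ generates vertex-disjoint paths from $\mathcal W$ onto $\mathcal Z$. Every such set of paths arises in this way: send each non-final node on a path to its successor, and fix the nodes off the paths. Let $\chi$ be this pairing for $\mathcal P$. Another pairing generates $\mathcal P$ exactly when it agrees with $\chi$ on all non-final nodes of $\mathcal P$.

For $m\notin\mathcal Z$ and $m'\ne m$, the table shows that

$$
\Gamma^{\mathcal P}_{mm'}>0\iff\chi(m)\in\{m'\}\cup\mathcal N_{m'}.
$$

Nodes of $\mathcal Z$ have zero rows and lie on no cycle.

Suppose that $m_1,\dots,m_t$ form a cycle with $\Gamma^{\mathcal P}_{m_am_{a+1}}>0$, indices modulo $t$. Setting $\chi'(m_{a+1})=\chi(m_a)$, and $\chi'=\chi$ elsewhere, gives a pairing that differs from $\chi$ at every node of the cycle. Conversely, if a pairing $\chi'$ differs from $\chi$ at $m$, the orbit of $m$ under $(\chi')^{-1}\circ\chi$ is such a cycle. The lemma follows. ∎

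**Theorem 19.** *For a node $i$ with $\mathcal N_i\neq\emptyset$, the following are equivalent.*

*(a) The pair $(i,\mathcal N_i)$ is identifiable for all admissible network matrices.*

*(b) It is robustly identifiable for every choice of gain bounds.*

*(c) There is a constrained set of vertex-disjoint paths that end in $\mathcal C$ and whose starting nodes include $\mathcal N_i$.*

*Furthermore, $(i,\mathcal N_i)$ is robustly identifiable for some choice of gain bounds if and only if there are $|\mathcal N_i|$ vertex-disjoint paths from $\mathcal N_i$ to $\mathcal C$.*

**Proof.** *(a) implies (b).* Suppose that (b) fails for some bounds and some $j$. By Theorem 11 and Lemma 7, there are $H\in\mathcal H$, a real vector $p$ and a real nonzero $x\in\mathcal X$ with $(I-H)p=x$ and $Cp=0$. Taking imaginary parts gives $(\operatorname{Im}H)p=0$.

The constant real matrix $G=\operatorname{Re}H+t\operatorname{Im}H$ therefore satisfies $(I-G)p=x$. For all sufficiently small $t$, with finitely many exceptions, it is nonzero on every edge and has $\rho(|G|)<1$. Such a $G$ is admissible and has $CTx=0$. This contradicts (a).

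*(b) implies (c).* Put $u_{km}=1/n$ and $\ell_{km}=n^{-n}$ on all edges. These are gain bounds, so Theorem 11(d) gives a complete dominant linking $\mathcal P$. Every nonzero entry of $\Gamma^{\mathcal P}$ is at least $1/n$. In the row of a node of $\mathcal P$, every nonzero entry is at least $n^{n-1}$. A cycle through such a node would thus have weight at least $1$, contradicting dominance. By Lemma 18, $\mathcal P$ is constrained.

*(c) implies (a).* The paths in (c) form a complete linking $\mathcal P$. Let $G$ be admissible, and let $x$ be a rational vector supported on $\mathcal U$ with $CTx=0$. Equation (7) also holds over the rational functions. For $w=Tx$ it reads $w=G^{\mathcal P}w$.

By Lemma 18, every permutation that contributes to $\det(I-G^{\mathcal P})$ fixes the nodes of $\mathcal P$. With $\mathcal R$ the set of idle nodes, P3 gives

$$
\det(I-G^{\mathcal P})=\det(I-G_{\mathcal R,\mathcal R})\ne0.
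$$

Hence $w=0$ and $x=0$, which proves (a).

For the last assertion, a complete linking contains the required paths. Conversely, such paths form a complete linking $\mathcal P$. Give its edges the bounds $[1/2,1]$, and all other edges the bounds $[\epsilon/2,\epsilon]$. As $\epsilon\to0$, both $\Gamma$ and $\Gamma^{\mathcal P}$ converge to nilpotent matrices. For small $\epsilon$ these are gain bounds and $\mathcal P$ is dominant. ∎

The last path condition is that of Hendrickx et al. [2019] for generic identifiability. Property (a) could already be decided by graph simplification [van Waarde et al., 2020]. Part (c) shows what the constrained-path condition lacked, namely starting nodes outside $\mathcal N_i$. In Example 13, no single path from node 2 to a sensor is constrained, but the path $2\to3$ together with the single node $4$ is.

## 5. Conclusions

For fully excited networks with stabilizing gain bounds and unknown phases, dominant linkings determine which modules are robustly identifiable. At a fixed frequency, they also give the exact worst-case error under bounded noise and the exact asymptotic minimax risk under independent Gaussian noise. These quantities can be computed in polynomial time, and sensor precision can be optimized against all networks in the class by one convex program.

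The results treat the frequency response without a model order that links different frequencies. They do not cover known modules, correlated noise, or general patterns of simultaneous partial excitation and partial measurement.
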